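\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\PARITY}{\textsf{PARITY}}
\newcommand{\CLS}{\texttt{CLS}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\bvec}{\mathbf{b}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\hvec}{\mathbf{h}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\W}[2]{\mathbf{W}^{\mathrm{#1},#2}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\WE}{\mathrm{WE}}
\newcommand{\PE}{\mathrm{PE}}

\title{Recognizing \PARITY{} with Two Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiang and Cholak showed that a single softmax transformer can recognize
\PARITY{} at every input length. Their proof subtracts the outputs of two
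non-uniform attention heads and finds the sign of the difference by cases. We
give a simpler proof, in which position $i$ tests whether the number $k$ of
\texttt{1}s equals $2i$ or $2i+1$. The transformer has two layers and one head,
its attention is plain averaging, and its only positional feature is $i/n$,
where $n$ is the number of positions. Its output logit is exactly
$(-1)^{k+1}/n^2$. The argument carries over to layer normalization and, still
with two layers, to a positional encoding that does not depend on $n$.
\end{abstract}

\section{Introduction}

A standard test of what transformers \citep{vaswani} can express is the regular
language
\[
\PARITY=\{w\in\{\texttt{0},\texttt{1}\}^* \mid
\text{the number of \texttt{1}s in $w$ is odd}\}.
\]
Flipping any symbol changes the answer, whereas \citet{hahn} showed, under
boundedness and Lipschitz assumptions, that one symbol has vanishing influence
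on a transformer's output as the input grows. Nevertheless,
\citet[Proposition~1]{cc} proved that some transformer encoder classifies all
strings correctly. Here, we give a simpler proof of their theorem.

Their transformer counts the \texttt{1}s, marks the position whose index equals
the count $k$, and looks up the parity of that position in an alternating
positional encoding. The lookup accounts for most of the proof. We avoid it by
marking position $\lfloor k/2\rfloor$. This position finds itself by computing
$k-2i$, and at this position $k-2i$ is the remainder $k \bmod 2$. So the step
that finds the position also produces the answer.

We first give the construction (\S\ref{sec:exact}), whose correctness comes down
to one identity, Eq.~\eqref{eq:identity}. We then add layer normalization and
recover the low cross-entropy that Chiang and Cholak obtain with it
(\S\ref{sec:ln}). Finally, we show that the positional encoding can be made
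independent of the input length (\S\ref{sec:length}). None of the proofs relies
on an outside result.

\section{Background}

\subsection{Notation}

Let $\ind{P}$ be $1$ if $P$ holds and $0$ if not, and let $[t]_+=\max(0,t)$,
applied to vectors componentwise. We write $\evec_j$ for the $j$-th standard
basis vector and $x_j$ for the $j$-th component of $\xvec$.

\subsection{Transformers}

We use the model of \citet{cc}.

\subsubsection{Input layer}

Given a string $w$, let $k$ be its number of \texttt{1}s, and put $n=|w|+1$ and
$w_0=\CLS$. Position $i\in\{0,\dots,n-1\}$ starts with the sum of a word
embedding and a positional encoding:
\[
\avec^{0,i}=\WE(w_i)+\PE(i)\in\mathbb{R}^d .
\]
As in their construction, $\PE$ may depend on $n$ (until \S\ref{sec:length}).
The parameters never do.

\subsubsection{Encoder layers}

We need only one attention head. Layer $\ell=1,\dots,L$ applies self-attention
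and then a feedforward network (FFNN), each with a residual connection:
\begin{align*}
\alpha^{\ell}_{i,j}&=\operatorname{softmax}_j
 \frac{(\W{Q}{\ell}\avec^{\ell-1,i})\cdot(\W{K}{\ell}\avec^{\ell-1,j})}{\sqrt d}\\
\cvec^{\ell,i}&=\LN\Big(\avec^{\ell-1,i}
 +\sum_{j=0}^{n-1}\alpha^{\ell}_{i,j}\W{V}{\ell}\avec^{\ell-1,j}\Big)\\
\hvec^{\ell,i}&=\big[\W{F}{\ell,1}\cvec^{\ell,i}+\bvec^{\mathrm{F},\ell,1}\big]_+\\
\avec^{\ell,i}&=\LN\big(\cvec^{\ell,i}+\W{F}{\ell,2}\hvec^{\ell,i}
 +\bvec^{\mathrm{F},\ell,2}\big).
\end{align*}
Here $\LN$ is either the identity or layer normalization (\S\ref{sec:ln}), and
each FFNN has at most $d$ hidden units. If
$\W{Q}{\ell}=\W{K}{\ell}=\mathbf{0}$, then $\alpha^\ell_{i,j}=1/n$, and we call
the attention \emph{uniform}.

\subsubsection{Output layer}

The \emph{logit} $s$ is an affine function of $\avec^{L,0}$, and the output
probability is $1/(1+e^{-s})$. A string is accepted when this exceeds
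$\frac12$, that is, when $s>0$. A transformer \emph{recognizes} the set of
strings that it accepts.

\section{Exact Solution}
\label{sec:exact}

\subsection{FFNN for remainders}

Chiang and Cholak mark position $k$ using a triangular bump made of three
ReLUs. We use a fourth ReLU to place a negative bump next to a positive one
(Figure~\ref{fig:phi}):
\[
\varphi(t)=-[t+1]_+ +3[t]_+ -3[t-1]_+ +[t-2]_+ .
\]
For $t\le-1$ every term is zero, and for $t\ge2$ the terms cancel. At the two
remaining integers, $\varphi(0)=-1$ and $\varphi(1)=1$. Hence, for integers
$0\le k<n$,
\begin{equation}
\sum_{i=0}^{n-1}\varphi(k-2i)=\varphi(k\bmod 2)=(-1)^{k+1},
\label{eq:identity}
\end{equation}
because the only nonzero term is the one with $i=\lfloor k/2\rfloor$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,y=0.7cm]
\draw[gray] (-2.4,-1.4) rectangle (3.4,1.4);
\draw[thick] (-2.4,0)--(-1,0)--(0,-1)--(1,1)--(2,0)--(3.4,0);
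\foreach \x/\y in {-2/0,-1/0,0/-1,1/1,2/0,3/0}{
  \fill (\x,\y) circle (2pt);
  \node[below] at (\x,-1.4) {\small $\x$};}
\foreach \y in {-1,0,1}{\node[left] at (-2.4,\y) {\small $\y$};}
\end{tikzpicture}
\caption{The function $\varphi$. At integers $t$, it equals
$\ind{t=1}-\ind{t=0}$.}
\label{fig:phi}
\end{figure}

\subsection{Transformer for \PARITY}
\label{sec:construction}

\begin{proposition}
\label{prop:main}
\PARITY{} is recognized, at all lengths, by a transformer with two layers, one
head, uniform attention, and positional encoding $i/n$. This holds both without
layer normalization and with it, for any $\epsilon\ge0$.
\end{proposition}

Layer normalization is treated in \S\ref{sec:centering}.

\begin{proof}[Proof without layer normalization]
We make the transformer evaluate the sum in Eq.~\eqref{eq:identity}. Take
$d=7$, and set to zero every parameter not given below. In particular, all
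queries, keys, and biases are zero. The embeddings are
\[
\WE(\texttt{0})=\mathbf{0},\qquad \WE(\texttt{1})=\evec_1,\qquad
\WE(\CLS)=\evec_2,\qquad \PE(i)=\tfrac in\,\evec_3 .
\]
The first attention, with $\W{V}{1}\xvec=x_1\evec_4+x_2\evec_5$, averages
components 1 and 2, giving
\[
\cvec^{1,i}=\big(\ind{w_i=\texttt{1}},\ \ind{i=0},\
\tfrac in,\ \tfrac kn,\ \tfrac1n,\ 0,\ 0\big)^\top .
\]
The first FFNN has weights
\[
\W{F}{1,1}=\begin{bmatrix}
0&0&-2&1&1&0&0\\
0&0&-2&1&0&0&0\\
0&0&-2&1&-1&0&0\\
0&0&-2&1&-2&0&0
\end{bmatrix},
\qquad
\W{F}{1,2}=\evec_6\begin{bmatrix}-1&3&-3&1\end{bmatrix}.
\]
Its hidden units are $\frac1n[k-2i+r]_+$ for $r=1,0,-1,-2$, so it writes
$\frac1n\varphi(k-2i)$ into component~6. The second attention, with
$\W{V}{2}\xvec=x_6\evec_7$, averages this into component~7, which the output
layer takes as the logit. By Eq.~\eqref{eq:identity},
\[
s=\frac1n\sum_{i=0}^{n-1}\frac{\varphi(k-2i)}{n}=\frac{(-1)^{k+1}}{n^2},
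\]
and this is positive exactly when $k$ is odd.
\end{proof}

For example, $w=\texttt{1101}$ has $n=5$ and $k=3$. The values of $k-2i$ are
$3,1,-1,-3,-5$, which $\varphi$ maps to $0,1,0,0,0$, so $s=\frac1{25}$. The
empty string has $s=-1$.

\section{Layer Normalization}
\label{sec:ln}

Layer normalization \citep{ba}, with unit gain, zero shift, and a constant
$\epsilon\ge0$, is the map
\[
\LN(\xvec)=\frac{\xvec-\operatorname{mean}(\xvec)}
{\sqrt{\operatorname{var}(\xvec)+\epsilon}} .
\]
The two devices in this section, storing each value with its negation and
normalizing an isolated logit, are both due to \citet{cc}.

\subsection{Canceling the mean}
\label{sec:centering}

\begin{proof}[Proof of Proposition~\ref{prop:main} with layer normalization]
Double the dimension and replace each embedding $\xvec$ by $(\xvec,-\xvec)$. Let
each sublayer read the first half of its input, and write its output to the
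first half and the negated output to the second. The output layer reads the
first half. Every vector now has mean zero, so $\LN$ multiplies it by a positive
number, which may depend on the position and the string. There is no division
by zero, because component~5 is positive whenever $\LN$ is applied.

The first attention comes before any normalization, and the first FFNN, having
no biases, commutes with positive scaling. So after layer~1, position $i$ holds
its former vector (doubled) times some $\lambda_i>0$. The second attention is
uniform, and only one position has a nonzero value, so it writes
\[
\frac1n\sum_{i=0}^{n-1}\lambda_i\,\frac{\varphi(k-2i)}{n}
=\lambda_{\lfloor k/2\rfloor}\,\frac{(-1)^{k+1}}{n^2}
\]
into component~7. The last two normalizations preserve its sign.
\end{proof}

\subsection{Lowering cross-entropy}

The cross-entropy on a string is $-\log_2$ of the probability given to the
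correct answer. Chiang and Cholak lower it by appending a layer. The same step
fits into our second FFNN, which is unused so far.

\begin{proposition}
For every $\eta>0$, a two-layer transformer with uniform attention and layer
normalization ($\epsilon=0$) recognizes \PARITY{} with cross-entropy at most
$\eta$ on every string.
\end{proposition}

\begin{proof}
In the transformer of \S\ref{sec:centering}, let the second FFNN erase
components $j=1,\dots,6$ by adding $[-x_j]_+-[x_j]_+=-x_j$ to them, and the
negation to their copies. At each position, the last $\LN$ then receives
$(z\evec_7,-z\evec_7)\in\mathbb{R}^{14}$, where $z$ is nonzero with sign
$(-1)^{k+1}$. This vector has variance $z^2/7$, so component~7 becomes
$(-1)^{k+1}\sqrt7$. With output weight $c/\sqrt7$, where $c>0$, the logit is
$(-1)^{k+1}c$. The cross-entropy is $\log_2(1+e^{-c})$, which is at most $\eta$
for large enough $c$.
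\end{proof}

\section{Length Independence}
\label{sec:length}

The proof of Chiang and Cholak's theorem is now complete. One might also ask, as
\citet{ks} do, that $\PE(i)$ depend on $i$ alone. Our FFNN only needs $i$, $k$,
and $1$ over a common denominator, and that denominator may vary with the
position. One non-uniform attention provides all three.

\begin{proposition}
\label{prop:length}
\PARITY{} is recognized, with or without layer normalization, by a transformer
with two layers and one head whose only positional features are $\ln(i+1)$ and
$\ind{i=1}$.
\end{proposition}

\begin{proof}
In the transformer of \S\ref{sec:construction}, take $d=9$ and
$\PE(i)=\ln(i+1)\,\evec_8+\ind{i=1}\,\evec_9$, and change the first attention to
\[
\W{Q}{1}\xvec=\sqrt d\,x_8\evec_1,\qquad
\W{K}{1}\xvec=x_2\evec_1,\qquad
\W{V}{1}\xvec=(x_2-x_9)\evec_3+x_1\evec_4+x_9\evec_5 .
\]
Position $i$ gives weight $\frac{i+1}{n+i}$ to \CLS{} and $\frac1{n+i}$ to each
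other position. If $w$ is nonempty, components 3, 4, and 5 become
$\frac{i}{n+i}$, $\frac{k}{n+i}$, and $\frac1{n+i}$. The FFNN therefore writes
$\frac{1}{n+i}\varphi(k-2i)$, and
\[
s=\frac{(-1)^{k+1}}{n\,(n+\lfloor k/2\rfloor)} .
\]
If $w$ is empty, the three components are $1,0,0$, so all hidden units vanish,
$s=0$, and $w$ is rejected.

Layer normalization is added as in \S\ref{sec:centering}, with the doubled
dimension used for $d$ in the query. For the empty string, it is component~2
that keeps the vectors nonzero.
\end{proof}

\section{Related Work}

The closest construction is that of \citet{cc}, which builds on a fixed-length
network of \citet{rumelhart}. We keep its encoding $i/n$, its computation of
$k/n$ and $1/n$, and its idea of marking one position with ReLUs. Its second
layer uses the further encoding $\cos i\pi$ and two heads, favoring odd and even
positions respectively. Their softmax denominators agree only for even $n$, so
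the logit is computed in three cases: $n$ even, $n$ odd with $k$ even, and $n$
odd with $k$ odd. At the cost of one more ReLU, Proposition~\ref{prop:main}
removes the alternating encoding, the second head, the exponentials, and the
cases. The logit keeps the same order, $n^{-2}$. Table~\ref{tab:compare}
compares the proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lcll}
\toprule
& layers & positional encoding & correctness rests on\\
\midrule
\citet{cc} & 2 & $i/n$, $\cos i\pi$ & two softmaxes, three cases\\
\citet{ks} & 3 & independent of $n$ & Taylor estimates, a limit\\
\citet{ksw} & 4 & independent of $n$ & asymptotics of power sums\\
\midrule
Proposition~\ref{prop:main} & 2 & $i/n$ & Eq.~\eqref{eq:identity}\\
Proposition~\ref{prop:length} & 2 & $\ln(i+1)$, $\ind{i=1}$
 & the nonzero term of Eq.~\eqref{eq:identity}\\
\bottomrule
\end{tabular}
\caption{Softmax transformers for \PARITY.}
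\label{tab:compare}
\end{table}

\Citet{ks} and \citet{ksw} obtain length-independent encodings. Both concentrate
attention on position $k$, read $(-1)^i$ there, and bound the error. The use of
logarithmic attention scores in \S\ref{sec:length} follows these papers.
Proposition~\ref{prop:length} needs fewer layers and no estimates, but does not
subsume their results: they use no \CLS{} token, and the four-layer construction
also works under causal masking. \Citet[Proposition~4.4]{dooley} show that one
transformer computes any symmetric Boolean function, given a positional encoding
chosen for that function and length. Our encodings contain no table of answers.
\PARITY{} can also be recognized with average-hard attention \citep{barcelo},
which is a different model.

Expressing evenness by the existence of an $i$ with $k=i+i$ is a textbook idea
in logics with counting \citep[Chapter~8]{libkin}. Averaging by uniform
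attention and building piecewise linear functions from ReLUs are also standard
\citep{cookbook}. What we add is their combination in Eq.~\eqref{eq:identity},
which makes the lookup of a position's parity unnecessary.

Two lower bounds, both for closely related models without layer normalization,
limit how much more can be removed. One layer is not enough for \PARITY{}
\citep{ksw}, and neither is any number of unmasked uniform-attention layers
without positional encodings \citep[Corollary~4.2]{salzer}.

\section{Conclusion}

A transformer can recognize \PARITY{} by dividing by two. One average counts the
\texttt{1}s, each position tries its own index as the quotient, and a second
average collects the remainder from the one position that succeeds. Since all
other positions contribute exactly zero, rescaling positions cannot change the
answer. This is why the same argument handles layer normalization and
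length-independent encodings.

\end{document}
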